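\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{The Gain from Optimal Sequencing\\ in Tandem Queues with Random Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathbb{D}}

\begin{document}

\maketitle

\begin{abstract}
A batch of $k$ customers, whose i.i.d.\ service times are known in advance, passes through $n$ single-server nodes in tandem, with infinite buffers and the same order at all nodes. For exponential service times of mean one and all $n,k\ge2$, the best order is shown to reduce the mean completion time by $\sqrt{nk}\,\min\{1,(k\log k/\min(n,k)^2)^{1/3}\}$, up to absolute constant factors. For every nondegenerate service time distribution with a finite exponential moment, a threshold is found as $n\to\infty$ and $k/n\to\infty$. Sequencing removes a vanishing fraction of the excess of the completion time over the largest node load if $k\log k/n^2\to0$, and asymptotically all of it if $k\log k/n^2\to\infty$.
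\\

\textit{Key-Words:} (max,+)-algebra, tandem queues, service cycle completion time, permutation flow shop, last passage percolation.
\end{abstract}

\section{Introduction}

The departure epochs of an acyclic fork-join network obey a linear equation in the $(\max,+)$-algebra. From this equation Krivulin \cite{Kr} derived the bounds
\begin{equation}\label{e-Kr}
\Big\|\sum_{j=1}^{k}{\cal T}_{j}\Big\|\le\|\boldsymbol{x}(k)\|\le\sum_{j=1}^{k}\|{\cal T}_{j}\|+p\max_{j\le k}\|{\cal T}_{j}\|
\end{equation}
on the completion time of $k$ service cycles. Here ${\cal T}_j$ is the diagonal matrix of the $j$th service times, the norm is the largest entry, and $p$ is the length of the longest path in the network. The lower bound is the largest load of a node.

Neither bound in (\ref{e-Kr}) changes when the customers are permuted, whereas the completion time is given by a noncommutative product. One may therefore ask how much of its distance from the lower bound is due to the order of the customers. We study this question for $n$ nodes in tandem, the slowest acyclic network with a given topological numbering of the nodes. The choice of the best order is then the permutation flow shop problem, whose standard test instances have i.i.d.\ service times \cite{Ta}.

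For a fixed order the completion time is well understood \cite{GW,Ba,Jo,Ma}. With exponential service it is close to $(\sqrt n+\sqrt k)^2$ and has Tracy--Widom fluctuations. Much less is known about the best order. A probabilistic analysis of two nodes is given in \cite{RB}, and particular dispatching rules are examined in \cite{SK}. By the Steinitz lemma, some order comes within $n^2$ times the largest service time of the lower bound \cite{Se}. Even a Steinitz constant of the smallest possible order $\sqrt n$ would only replace $n^2$ by $n^{3/2}$, which says nothing new about random instances with $k\le n^2$. Taillard \cite{Ta} conjectured that a refined load bound becomes tight when $k/n$ is large; see \cite{AS} for recent work on this question.

In this paper we find the order of the gain from sequencing for exponential service times of mean one and all $n,k\ge2$. Up to absolute constant factors, its mean is
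\begin{equation}\label{e-Delta}
\Delta(n,k)=\sqrt{nk}\,\min\left\{1,\left(\frac{k\log k}{\min(n,k)^{2}}\right)^{1/3}\right\}.
\end{equation}
For $k=n$ this is $n^{2/3}(\log n)^{1/3}$. For any nondegenerate distribution with a finite exponential moment, and $n\to\infty$, $k/n\to\infty$, we also prove that there is a threshold at $k$ of order $n^2/\log n$. Well below it, the best order leaves asymptotically the same excess over the lower bound in (\ref{e-Kr}) as a random order. Well above it, the best order leaves a vanishing fraction of that excess.

The upper bounds on the gain follow from a union bound over the $k!$ orders. The main task is to show that these orders, although they share the same service times, achieve what the union bound allows. We construct an array of service times with a very unlikely small completion time, and prove that all but a few of its columns can be found among the columns of an i.i.d.\ array of the same size. The columns are selected by the soft local time method of Popov and Teixeira \cite{PT}. The construction also borrows two ideas from last passage percolation: barriers and the extension of paths to fixed endpoints \cite{BSS}, and the use of a grid of barriers to force a lower deviation \cite{GH}.

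Section~\ref{S-PRE} describes the model and collects the known results that we need. Section~\ref{S-REA} establishes the rearrangement property. Estimates for path weights are derived in Section~\ref{S-PAT} and are applied in Section~\ref{S-GAI} to prove the main result. General distributions are treated in Section~\ref{S-GEN}, and Section~\ref{S-DEX} contains examples and open questions.

\section{Preliminary Definitions and Results}\label{S-PRE}

\subsection{The Model}

There are $n$ single-server nodes in tandem with infinite buffers. At time zero, $k$ customers wait at the first node and the other nodes are empty. The service time of customer $j$ at node $i$ is $\tau_{ij}$. Throughout the paper these times are i.i.d.\ and nonnegative, with mean $1$, variance $D>0$, and $\E e^{c\tau_{11}}<\infty$ for some $c>0$. An array of independent entries with this distribution is called \emph{plain}.

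Write $\oplus=\max$ and $\otimes=+$. The transition matrix $A(j)$ of customer $j$ has the entry $\tau_{i'j}\otimes\cdots\otimes\tau_{ij}$ in position $(i,i')$ for $i\ge i'$, and $-\infty$ elsewhere \cite{Kr}. We compare
$$
T=\|A(k)\otimes\cdots\otimes A(1)\|,\qquad
T_*=\min_{\pi}\|A(\pi(k))\otimes\cdots\otimes A(\pi(1))\|,
$$
where $\pi$ runs over all permutations, with the largest load $\Lambda=\max_i\sum_j\tau_{ij}$. Clearly $\Lambda\le T_*\le T$.

A \emph{path} is a sequence of sites $(i,j)$ in which each step increases one coordinate by $1$. Its \emph{weight} in an array $X=(x_{ij})$ is the sum of the entries along it. Let $T(X)$ be the largest weight of a path joining the first and last corners of $X$. Expansion of the matrix product gives $T=T((\tau_{ij}))$, and reordering the customers means permuting the columns.

We denote by $F(X)$ the maximum of $\sum(x_{ij}-1)$ over all paths in $X$, including the empty one. The maximum of $|\sum(x_{ij}-1)|$ over all segments of rows is denoted by $\omega(X)$. The letters $c,C$ stand for positive constants that may change from line to line. They depend only on the service time distribution and on the parameters shown as subscripts. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.

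\subsection{Some Known Estimates}

Let $T_{a,b}=T(X)$ for a plain $(a\times b)$-array, and put $\mu_{a,b}=(\sqrt a+\sqrt b)^2$. In the exponential case, $T_{a,b}$ is distributed as the largest eigenvalue of a complex Wishart matrix \cite[Proposition~1.4]{Jo}. Hence, by \cite[Theorems~1.3 and 1.4]{RRV},
\begin{equation}\label{e-TW}
(ab)^{1/6}\mu_{a,b}^{-2/3}\,(T_{a,b}-\mu_{a,b})\Rightarrow\chi\qquad\text{as }\min(a,b)\to\infty,
\end{equation}
where $\PP(\chi<x)>0$ for every real $x$. By \cite[Theorem~2]{LR}, for $a\le b$ and $\epsilon>0$,
\begin{equation}\label{e-LR}
\PP\big(T_{a,b}\le(1-\epsilon)\mu_{a,b}\big)\le C\exp\big(-c\,ab\,\epsilon^{2}\min\{1,\epsilon\sqrt{b/a}\}\big).
\end{equation}
Still in the exponential case, \cite[Lemma~3.1]{EJS} gives, for $0<y_1<y_2<1$,
\begin{equation}\label{e-MGF}
\log\E\,e^{(y_2-y_1)T_{a,b}}\le\int_{y_1}^{y_2}\Big(\frac ay+\frac b{1-y}\Big)dy .
\end{equation}
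In particular, $\E T_{a,b}\le\mu_{a,b}$. We also use the Poincar\'e inequality $\Var[f]\le4\E|\nabla f|^2$ for the variance of a Lipschitz function of independent standard exponential variables \cite{BL}.

For arbitrary nonnegative service times, Sevast'janov's bound \cite{Se} yields
\begin{equation}\label{e-Se}
T_*\le\Lambda+n^2\max_{i,j}\tau_{ij}.
\end{equation}

\begin{lemma}\label{L-F}
For a plain $(a\times b)$-array $X$, we have
$$
\E\,\omega(X)\le Ca^{1/4}b^{1/2},\qquad \E F(X)\le C\sqrt{ab}.
$$
\end{lemma}

\begin{proof}
Doob's inequality, applied to each row, gives $\E\,\omega(X)^4\le Cab^2$. Any path can be extended to the two corners by two horizontal and two vertical segments, so that
$$
F(X)\le T(X)-(a+b-1)+2\omega(X)+2\omega(X^{\top}).
$$
This proves the second bound in the exponential case.

In general, let $\xi$ be standard exponential. If $C$ is large, then $\E(\tau_{11}-1-x)_+\le\E(C(\xi-1)-x)_+$ for all $x$. For $x\le-1$ this is Jensen's inequality, and for $x\ge-1$ the right side equals $Ce^{-1-x/C}$. Thus $\tau_{11}-1$ precedes $C(\xi-1)$ in the convex order. It remains to note that $F$ is a convex and positively homogeneous function of the centred entries.
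\end{proof}

Since $|\Lambda-k|\le\omega((\tau_{ij}))$ and $\E\max\tau_{ij}\le C\log(nk)$, the lemma and (\ref{e-Se}) show that, as $n\to\infty$,
\begin{equation}\label{e-big}
\Lambda=k+o_P(\sqrt{nk}),\qquad\text{and}\qquad T_*=k+o_P(\sqrt{nk})\quad\text{if }k\ge n^4 .
\end{equation}

\section{A Rearrangement Property}\label{S-REA}

\subsection{Block Laws}

A \emph{block law} is a distribution of $(W\times r)$-arrays that has a density with respect to the plain distribution. It is \emph{balanced} if every column, taken by itself, is plain.

To rotate a column means to shift its $W$ entries cyclically. We write $\Pi X$ for the array obtained by rotating the columns of $X$ by independent uniform amounts, and $\E_\Pi$ for the average over these amounts.

\begin{lemma}\label{L-BAL}
Let $X$ be a plain $(W\times r)$-array, let $\varphi$ be a function of $X$ with values in $[0,1]$, and let $\kappa,\eta\in(0,1)$. Let $g$ be either the constant $\E\varphi$ or the function $g(X)=\E_\Pi\varphi(\Pi X)$, and suppose that $\PP(g<\kappa)\le\eta$. Then
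$$
h_0=\eta+(1-\eta)\Big(\frac{\varphi}{g}\mathbf 1_{\{g\ge\kappa\}}+\mathbf 1_{\{g<\kappa\}}\Big)
$$
is a probability density, and
\begin{equation}\label{e-h}
\eta\le h_0\le\varphi/\kappa+\psi,\qquad\text{where }0\le\psi\le1,\quad\E\psi\le2\eta .
\end{equation}
For the second choice of $g$, every function invariant under all $\Pi$ has the same distribution under $h_0$ as for a plain array. Moreover, drawing an array from $h_0$ and rotating all its columns by one common uniform amount then produces a balanced law.
\end{lemma}

\begin{proof}
Take $\psi=\eta+(1-\eta)\mathbf 1_{\{g<\kappa\}}$. For the first choice of $g$, clearly $\E h_0=1$. For the second, $g$ is invariant under all $\Pi$, so $\E_\Pi h_0(\Pi X)=1$. Hence $\E[fh_0]=\E f$ for every bounded invariant $f$. The average of a function of one column over the common rotation is such an $f$, which proves the last assertion.
\end{proof}

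For either choice of $g$, the law obtained from $h_0$ by the common rotation is said to be \emph{generated by} $\varphi$.

\subsection{Selection of the Columns}

Consider a set of at most $2n$ consecutive rows, with columns indexed by all integers. A \emph{block} consists of $W$ consecutive sites in each of $r$ consecutive columns. Let $\Xi$ be a random family of disjoint blocks. Given $\Xi$, fill the blocks independently according to a block law with density $h$, and give the other sites independent plain entries. Let $Y$ be the resulting array and $Y_j$ its columns. We impose three conditions.

\begin{itemize}
\item[(A)] $\theta\le h\le1/\theta$ for a fixed $\theta>0$, and $r\le k^{9/10}$.
\item[(B)] For each $j\in\{1,\ldots,k\}$, the positions of column $j$ within the blocks that it meets can be listed as $J$ independent random variables with values in $\{0,1,\ldots,r\}$, where $0$ stands for no block. Each of them takes every nonzero value with probability at most $1/r$.
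\item[(C)] Either the block law is balanced, or $k\le n^{6/5}$ and the sites of each row that are covered by blocks lie in a nonrandom interval of at most $k^{9/10}$ columns.
\end{itemize}

\begin{theorem}\label{T-REA}
There is $\delta=\delta(\theta)>0$ with the following property. Suppose that $n,k\to\infty$, conditions {\rm(A)--(C)} hold, and $J\le\delta r\log k$. Put $\ell=\lceil k^{0.99}\rceil$ and $K=k-\ell$. Then $Y$ can be coupled with a plain array $X$ having the same rows and $k$ columns, and with an array $X'$ obtained by permuting the columns of $X$, so that
$$
\PP(X'_j=Y_j\text{ for }j=1,\ldots,K)\to1,\qquad F(X'_{K+1},\ldots,X'_k)=o_P(\sqrt{nk}).
$$
\end{theorem}

\begin{proof}
Let $P$ be the law of a plain column. Denote by $q_j$ the conditional density of $Y_j$ with respect to $P$, given $\Xi$ and all earlier columns. Let $Z$ have law $P$ and be independent of everything else.

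\emph{Step 1: moments of the densities.} In a single block, let $h_{(l)}$ be the joint density of the first $l$ columns, with $h_{(0)}=1$. The conditional density $h_{(l)}/h_{(l-1)}$ has integral $1$ over the $l$th column and is at most $\theta^{-2}$. By Taylor's formula, the integral of its $100$th power is at most $1+C_\theta\int(h_{(l)}-h_{(l-1)})^2$. Write the mean of this bound under the block law as $1+\beta_l$. Under the plain law, $h_{(l)}$ is a martingale bounded by $1/\theta$, and so $\sum_l\beta_l\le C_\theta$.

The function $q_j$ is the product of these conditional densities over the blocks that meet column $j$. By (B), for small enough $\delta$,
$$
\E\,q_j(Z)^{100}\le(1+C_\theta/r)^J\le k .
$$

\emph{Step 2: concentration of their sum.} Let $\xi_1,\ldots,\xi_K$ be independent standard exponential variables, independent of $(\Xi,Y)$, and put $G=\sum_{j=1}^K\xi_jq_j$. Divide the terms $\xi_jq_j(Z)-1$ into consecutive groups of length $R=\lceil k^{9/10}\rceil$, the last one possibly shorter.

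In the balanced case, condition on $(\Xi,Z)$. The terms have mean zero because $Y_j$ is plain given $\Xi$, and nonadjacent groups involve different blocks. In the other case of (C), condition on $(\Xi,Y)$. The terms have mean zero because $q_j$ is a density, and nonadjacent groups involve different coordinates of $Z$. In both cases the odd groups are conditionally independent, and so are the even groups. The Marcinkiewicz--Zygmund and Minkowski inequalities give
$$
\big(\E|G(Z)-K|^{100}\big)^{1/100}\le C(k/R)^{1/2}R\,k^{1/100}\le Ck^{0.96}.
$$
Consequently,
\begin{equation}\label{e-G}
\E\big(|G(Z)-K|-\ell/2\big)_+\le Ck^{96}\ell^{-99}\to0 .
\end{equation}

\emph{Step 3: the coupling.} Sample $\Xi$ and the columns $Y_j$, $j\le0$. Take an independent Poisson process of points $(x,v)$, $v>0$, with intensity $P(dx)\,dv$. Start from $G_0=0$. At step $j$, let $\xi_j$ be the least number for which the graph of $G_j=G_{j-1}+\xi_jq_j$ reaches a new point. Select that point, and let $Y_j$ be its first coordinate.

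By the basic property of soft local times \cite[Section~4]{PT}, given the past, $\xi_j$ and $Y_j$ are independent, $\xi_j$ is standard exponential, and $Y_j$ has density $q_j$. Given these as well, the unselected points form a Poisson process with the original intensity above the graph of $G_j$. Thus $Y_1,\ldots,Y_K$ and $G=G_K$ have the joint law used in Step~2. The later columns of $Y$ are drawn from their conditional law.

The mean number of unselected points below a height $y$ is $\E(y-G(Z))_+$. Since $K=\E G(Z)$ points are selected in all, the mean number of selected points above $y$ is
$$
K-y+\E(y-G(Z))_+=\E(G(Z)-y)_+ .
$$
By (\ref{e-G}), with probability tending to $1$, every point below $K-\ell/2$ is selected and no point above $K+\ell/2$ is selected.

Let the columns of $X$ be the first coordinates of the $k$ lowest points, in order of height. This array is plain. As $\ell/\sqrt k\to\infty$, with probability tending to $1$ all selected points are among these $k$ points and include the lowest $K-\ell$. We work on this event and let $X'$ begin with $Y_1,\ldots,Y_K$. Outside it we take $X'=X$.

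\emph{Step 4: the remaining columns.} Arrange the last $2\ell$ columns of $X$ in an independent uniform order. The result is a plain array $X''$, in which $\ell$ columns are selected. The other $\ell$ columns, in the order they have in $X''$, complete $X'$.

Condition on everything except the order of the selected columns within the places they occupy in $X''$. By Jensen's inequality, $\E[F(X'')\mid\cdot\,]$ is at least the value of $F$ obtained when every selected column is replaced by their average. A path through the unselected columns can cross these averaged columns horizontally. Therefore
$$
F(X'_{K+1},\ldots,X'_k)\le\E[F(X'')\mid\cdot\,]+\max_i\Big(\sum\nolimits'(1-x_{ij})\Big)_+,
$$
where the sum runs over the selected columns of $X''$. The first term has mean at most $C\sqrt{n\ell}$ by Lemma~\ref{L-F}. The second is at most
$$
\omega(X)+\max_i\Big(\sum_{j=1}^K(1-y_{ij})\Big)_+ ,
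$$
and $\omega(X)=o_P(\sqrt{nk})$ by the same lemma.

In the balanced case, given $\Xi$, the last sum splits into independent centred pieces, one for each block and one for the uncovered sites. By (A), a piece with $l$ terms has fourth moment at most $C_\theta l^2$. The whole sum thus has fourth moment at most $C_\theta k^2$, and the maximum over the rows is $O_P(n^{1/4}k^{1/2})$. In the other case, the same estimate holds for the terms outside the intervals specified in (C). The terms inside contribute at most $k^{9/10}$, whereas $\sqrt{nk}\ge k^{11/12}$. In both cases the maximum is $o_P(\sqrt{nk})$.
\end{proof}

\section{Bounds on Path Weights}\label{S-PAT}

In this section and the next, the service times are exponential, and arrays are extended to all of $\mathbb Z^2$. For a positive integer $S$, put
$$
\mu=\mu_{n,k},\qquad m=\frac{nk}{\mu},\qquad N=\frac mS,\qquad\zeta=\sqrt{\frac n\mu},\qquad\sigma=\frac{\sqrt{nk}}{SN^{2/3}}=N^{1/3}\sqrt{\frac\mu m}.
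$$
Note that $\min(n,k)/4\le m\le\min(n,k)$ and $1-\zeta=\sqrt{k/\mu}$. All statements about large $N$ are uniform in $n,k,S$.

We give the site $(i,j)$ the coordinates
$$
t=Sj/k,\qquad z=SN^{1/3}(i/n-j/k),
$$
and call $\lfloor z\rfloor$ its \emph{cell}. One step changes $t$ by at most $1/N$ and $z$ by at most $N^{-2/3}$.

For $u=(i,j)$ and $v=(i',j')$ with $j<j'$, a \emph{path from $u$ to $v$} will mean a path with first site $(i,j+1)$ and last site $v$. Its \emph{score} is
$$
\frac1\sigma\Big(\text{weight}-\frac{i'-i}{\zeta}-\frac{j'-j}{1-\zeta}\Big).
$$
Its \emph{checkpoints} are $u$ and its last site in each column. Scores add when a path is cut at a checkpoint. Let $H(u,v)$ be the largest score of a path from $u$ to $v$, or $-\infty$ if there is none. Write $\Delta t=t(v)-t(u)$ and $\Delta z=z(v)-z(u)$. All arrays in this section are plain.

\subsection{Upper Bounds on Scores}

\begin{lemma}\label{L-ONE}
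If $N\to\infty$, $\Delta t\to\alpha\in(0,\infty)$ and $\Delta z\to\beta\in\mathbb R$, then
$$
H(u,v)\Rightarrow\alpha^{1/3}\chi-\beta^2/(4\alpha).
$$
For large $N$ and $0<\Delta t\le5$, we have $\E e^{4H(u,v)}\le Ce^{-100|\Delta z|}$.
\end{lemma}

\begin{proof}
Let $a=i'-i+1\ge1$, $b=j'-j$, and
\begin{equation}\label{e-lin}
\lambda=\frac a\zeta+\frac b{1-\zeta}=a+b+\sqrt{nk}\Big(\frac an+\frac bk\Big).
\end{equation}
Then $H(u,v)$ is distributed as $(T_{a,b}-\lambda)/\sigma+O(N^{-1/3})$. Put $\beta'=SN^{1/3}(a/n-b/k)$. We have $\beta'=\Delta z+O(N^{-2/3})$ and $Sa/n=\Delta t+N^{-1/3}\beta'$. The first assertion follows from (\ref{e-TW}), since
$$
\lambda-\mu_{a,b}=\sigma N^{2/3}\Big(\sqrt{\Delta t+N^{-1/3}\beta'}-\sqrt{\Delta t}\Big)^2,\qquad\mu_{a,b}^{2/3}(ab)^{-1/6}\sim\alpha^{1/3}\sigma .
$$

If $y=\zeta+x/\sigma$ with $|x|\le N^{1/3}/2$, then $|y-\zeta|\le\min(\zeta,1-\zeta)/2$. Expansion to the second order gives
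$$
\frac1\sigma\Big(\frac ay+\frac b{1-y}-\lambda\Big)\le-x\beta'+2x^2\big(2\Delta t+N^{-1/3}\beta'\big).
$$
Now apply (\ref{e-MGF}), with $x$ running over $[25,29]$ if $\beta'\ge0$ and over $[-29,-25]$ otherwise.
\end{proof}

A \emph{slab} is a set of columns $j+1,\ldots,j'$ with $S(j'-j)/k\le2$. For integers $p$ and $\rho\ge0$, consider the paths from a site of column $j$ in cell $p$ to column $j'$ for which the largest distance between $p$ and the cell of a checkpoint equals $\rho$. Let $U(p,\rho)$ be their largest score. All sites of these paths satisfy $|z-p|\le\rho+1$.

\begin{lemma}\label{L-SUP}
Let $Z(p,p')$ be the maximum of $H(u,v)$ over $u$ in cell $p$ and $v$ in cell $p'$, where $0<\Delta t\le2$ and the column of either $u$ or $v$ is fixed in advance. For large $N$,
$$
\E e^{4Z(p,p')}\le Ce^{-100|p-p'|},\qquad\E e^{2U(p,\rho)}\le Ce^{-40\rho}.
$$
\end{lemma}

\begin{proof}
Suppose that the column of $u$ is fixed and has time coordinate $t_0$. Choose sites $o$ and $o'$ in the cells $p$ and $p'$, with time coordinates within $1/N$ of $t_0-1$ and $t_0+3$. By Lemma~\ref{L-ONE} and compactness, there is $C'$ such that each of $H(o,u)$ and $H(v,o')$ is at least $-C'$ with probability at least $1/2$, for all admissible $u,v$.

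On the event $Z(p,p')>x$, choose by a fixed rule a pair with $H(u,v)>x$ for which the column of $v$ is earliest. The event that a given pair is chosen depends only on the columns after that of $u$ and up to that of $v$. This event, $H(o,u)$ and $H(v,o')$ are therefore independent, and
$$
\PP(Z(p,p')>x)\le4\,\PP(H(o,o')>x-2C').
$$
Lemma~\ref{L-ONE} now gives the first bound. If the column of $v$ is fixed, choose the latest column of $u$ instead.

To bound $U(p,\rho)$, cut the path at its last checkpoint in one of the cells $p\pm\rho$. The first piece has score at most $Z(p,p\pm\rho)$. The second is empty or has score at most $Z(p\pm\rho,p')$, with the last column fixed and $|p'-p|\le\rho$. Sum over the sign and $p'$, and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Barriers}

Fix $L,M\ge1$, and put
$$
w=\frac n{SN^{1/3}},\qquad W=\lceil Lw\rceil,\qquad r=\Big\lfloor\frac k{2S}\Big\rfloor,\qquad d(j)=\lceil jn/k\rceil .
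$$
Thus $z=(i-jn/k)/w$, and $w\ge N^{2/3}\max(1,n/k)$. The \emph{standard block} consists of the sites $(d(j)+a,j)$ with $0\le a<W$ and $1\le j\le r$. We regard its entries as a $(W\times r)$-array indexed by $(a,j)$. Let $H_0$ be the largest score of a path from column $0$ to column $r$ that stays in this block, and define
\begin{equation}\label{e-phi}
\varphi=\min\{1,(-M-H_0)_+\}.
\end{equation}
This is a nonincreasing function of the entries, and it vanishes when $H_0\ge-M$.

\begin{lemma}\label{L-BAR}
There is $p_0=p_0(L,M)>0$ such that $\E\varphi\ge p_0$ for all large $N$.
\end{lemma}

\begin{proof}
It suffices to bound from below the probability that $H(u,v)\le-M-1$ for all $u$ in column $0$ and $v$ in column $r$ with $|z(u)|,|z(v)|\le L+1$. Cover $[-L-1,L+1]$ by intervals of length $\epsilon\le1/4$, and first restrict $z(u)$ and $z(v)$ to two given intervals. Choose $o$ and $o'$ with $z$-coordinates in these intervals and with time coordinates within $1/N$ of $-\epsilon$ and $1/2+\epsilon$.

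Put $4p_1=\PP(\chi<-2(M+3))$. By Lemma~\ref{L-ONE}, $H(o,o')\le-M-3$ with probability at least $3p_1$ for large $N$. By the same lemma, if $\epsilon$ is small enough in terms of $p_1$, then each of $H(o,u)$ and $H(v,o')$ is less than $-1$ with probability at most $p_1$, for all admissible $u,v$ and large $N$. This remains true for the pair that maximizes $H(u,v)$, since that pair depends only on the columns $1,\ldots,r$. From
$$
H(o,o')\ge H(o,u)+H(u,v)+H(v,o')
$$
we conclude that $\max H(u,v)\le-M-1$ with probability at least $p_1$.

These events are decreasing, and their number depends only on $L$ and $M$. Harris's inequality completes the proof.
\end{proof}

The next lemma allows the barrier to be balanced when $k$ is much larger than $n$.

\begin{lemma}\label{L-VAR}
Let $k\ge n$ and $g(X)=\E_\Pi\varphi(\Pi X)$. For large $N$,
$$
\Var[g]\le C_L\Big(N^{-1/3}+\frac nk\,N^{1/3}\log k\Big).
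$$
\end{lemma}

\begin{proof}
Here $r$ is of order $Nk/n$, $\sigma^2$ is of order $N^{2/3}k/n$, and $W\ge N^{2/3}$. The standard block meets at most $C_LN$ rows of $\mathbb Z^2$. Hence a path across it has at most $r+C_LN$ sites, and there are at most $\exp(C_LN\log k)$ such paths.

Fix $X$. Let $f_{aj}$ be the probability that $\Pi$ moves the entry $x_{aj}$ onto the path attaining $H_0(\Pi X)$, which is unique for almost every $X$. Then $|\partial g/\partial x_{aj}|\le f_{aj}/\sigma$ and $\sum f_{aj}\le C_Lr$. The sum $\sum f_{aj}^2$ is the mean weight of this optimal path in the array $\Pi f$. It is therefore at most the mean of the largest weight of a path across $\Pi f$.

Keep only the first site of a path in each column, which lowers its weight in $\Pi f$ by at most $C_LN$. For a fixed path, the remaining terms are independent, lie in $[0,1]$, and have total mean at most $C_Lr/W$. The exponential of their sum has mean at most $\exp(C_Lr/W)$. Summing over the paths and using Jensen's inequality, we obtain
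$$
\sum f_{aj}^2\le C_L(r/W+N\log k).
$$
The result follows from the Poincar\'e inequality.
\end{proof}

\section{Bounds on the Gain from Sequencing}\label{S-GAI}

\subsection{An Array with a Small Completion Time}

Take the block law generated by the function (\ref{e-phi}), with $\kappa=\E\varphi/2$ and a parameter $\eta$. Either choice of $g$ in Lemma~\ref{L-BAL} is allowed, provided that $\PP(g<\kappa)\le\eta$. Inequality (\ref{e-h}) has two consequences. First, before the common rotation, $H_0\le-M$ with probability at least $1-2\eta$. Second, by Harris's inequality, the mean of a nonnegative nondecreasing function under the block law is at most $3$ times its plain mean.

Divide the columns $1,\ldots,k$ into $S$ slabs of lengths $\lfloor k/S\rfloor$ or $\lceil k/S\rceil$, and call the first $\lfloor S/4\rfloor$ of them \emph{active}. Blocks are placed independently in the active slabs as follows. In the slab that starts after column $j_0$, choose $i_0$ uniformly from $\{0,\ldots,W\}$. Define \emph{lane} $l$ of this slab by
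$$
l(W+1)\le i-d(j)-i_0<(l+1)(W+1).
$$
Let $B$ be a positive integer. For each $l$ with $|l|\le2BS$, choose an independent uniform $s\in\{0,\ldots,r-1\}$, and translate the standard block by
$$
\big(d(j_0+s)+i_0+l(W+1),\;j_0+s\big).
$$
Since $d(j_0+s)+d(j)-d(j_0+s+j)\in\{0,1\}$, the translate lies in lane $l$. In each of its columns it covers the whole lane except for one of the two extreme sites. Let $Y$ be the array built from these blocks as in Section~\ref{S-REA}.

\begin{lemma}\label{L-TRA}
There are absolute constants $B,L,M,\eta$ such that, for large $N$ and $S\ge4$, the following holds with probability at least $1-2e^{-S}$. Every path in $Y$ from $(1,0)$ to column $k$ has score at most $-S$.
\end{lemma}

\begin{proof}
Consider $U(p,\rho)$ in a slab of $Y$. It is a nondecreasing function of entries that lie in at most $2\rho+4$ lanes. Condition on the positions of the blocks, and replace the relevant blocks by plain ones, one at a time. Lemma~\ref{L-SUP} gives
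\begin{equation}\label{e-U}
\E e^{2U(p,\rho)}\le3^{2\rho+4}\,Ce^{-40\rho}\le Ce^{-30\rho}.
\end{equation}
It follows that
$$
\Phi(p)=\sum_{\rho\ge0}(2\rho+1)e^{\rho}\,\E e^{U(p,\rho)}\le C_0,
$$
where $C_0\ge1$ does not depend on $B,L,M,\eta$. Fix an integer $B\ge2+\log C_0$, and put $\epsilon=(e^2C_0)^{-8}$.

We claim that $L,M,\eta$ can be chosen so that $\Phi(p)\le\epsilon$ in every active slab for $|p|\le BS$. By (\ref{e-U}), there is an absolute $\rho_0\ge1$ such that the terms with $\rho>\rho_0$ contribute at most $\epsilon/2$. The other terms concern paths in the tube $|z-p|\le\rho_0+1$.

In this tube, $i-d(j)$ ranges over at most $(2\rho_0+2)w+2$ consecutive integers. Except with probability $C\rho_0/L$, the tube therefore lies in a single lane and avoids its extreme sites. This lane contains a block because $|p|\le BS$. Except with a further probability $C\rho_0/L$, the common rotation of that block acts as a translation on the part inside the tube. The piece of a path that crosses the columns of the block is then a translate of a path in the unrotated standard block. Its score is at most $-M$, except with probability $2\eta$.

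The pieces before and after the block use only plain entries. By Lemma~\ref{L-SUP}, the probability that some such piece has score above $M/3$ is at most $C\rho_0^2e^{-M}$. Together with (\ref{e-U}) and the Cauchy--Schwarz inequality, this shows that
$$
\E e^{U(p,\rho)}\le e^{-M/3}+C\big(\rho_0/L+\eta+\rho_0^2e^{-M}\big)^{1/2}\qquad(\rho\le\rho_0).
$$
The claim follows on taking $L,M$ large and $\eta$ small.

Now let $H^*$ be the largest score of a path from $(1,0)$ to column $k$. Classify the paths by their cells $p_1,\ldots,p_{S+1}$ at the slab boundaries, where $p_1=0$, and by the values $\rho_s\ge|p_{s+1}-p_s|$ in the slabs. As the slabs are independent,
$$
\E e^{H^*}\le\sum_{(p_s),(\rho_s)}\ \prod_{s=1}^S\E e^{U_s(p_s,\rho_s)},
$$
where $U_s$ refers to slab $s$. The sequences with all $|p_s|\le BS$ contribute at most $C_0^S\epsilon^{S/8}=e^{-2S}$. The others satisfy $\sum\rho_s>BS$, and contribute at most $C_0^Se^{-BS}\le e^{-2S}$. It remains to apply Markov's inequality.
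\end{proof}

\subsection{The Order of the Gain}

We can now prove the main theorem.

\begin{theorem}\label{T-MAIN}
Let the service times be i.i.d.\ exponential with mean $1$, and let $\Delta=\Delta(n,k)$ be given by {\rm(\ref{e-Delta})}. There are absolute constants $c,C>0$ such that, for all $n,k\ge2$,
$$
c\,\Delta\le\E[T-T_*]\le C\Delta .
$$
Moreover, $(T-T_*)/\E[T-T_*]\to1$ in probability as $\min(n,k)\to\infty$.
\end{theorem}

\begin{proof}
We begin with the right inequality. Put $a=\min(n,k)$ and $b=\max(n,k)$, and recall that $\E T\le\mu$. If $k\log k\ge a^2$, it suffices to note that $\E T_*\ge b\ge\mu-3\sqrt{nk}$. Otherwise, apply (\ref{e-LR}) with $\epsilon=y\Delta/\mu$ to each order. This gives
$$
\PP(T_*\le\mu-y\Delta)\le C\,k!\,\exp(-cy^2k\log k)\qquad(y\ge1),
$$
and integration yields $\E T_*\ge\mu-C\Delta$.

For the left inequality, it is enough to show that every sequence of pairs $(n,k)$ has a subsequence along which $\E[T-T_*]/\Delta$ stays away from zero. Since $T-T_*\ge0$, we only need a gain of order $\Delta$ with probability bounded below. There are three cases.

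\emph{Case 1: $n,k\to\infty$ and $k\le n^4$.} Take $B,L,M,\eta$ from Lemma~\ref{L-TRA} and $p_0$ from Lemma~\ref{L-BAR}, and put $\theta=\min(\eta,p_0/3)$. With a large constant $N_0\ge8$ and a small constant $\delta'>0$, set
$$
S=\big\lfloor\min\{m/N_0,\ \delta'\sqrt{k\log k}\}\big\rfloor .
$$
Then $S\to\infty$, $N\ge N_0$, and $S\sigma=\sqrt{nk}\,N^{-2/3}\ge c\Delta$.

Let us check the hypotheses of Theorem~\ref{T-REA}. The blocks lie in the region where $j\le k/3$ and $|i-jn/k|\le CnN^{-1/3}$. For large $N_0$ they are therefore contained in the rows $-n<i\le n/2$. Condition (A) follows from (\ref{e-h}) and $S\ge ck^{1/4}$. Condition (B) holds with $J=4BS+1$, and $J/r\le CS^2/k\le\delta\log k$ if $\delta'$ is small.

If $k\le n^{6/5}$, we use the constant $g$. Here $N\ge ck^{1/3}(\log k)^{-1/2}$, so the blocks meet each row within a nonrandom interval of length $CkN^{-1/3}=o(k^{9/10})$. If $k>n^{6/5}$, we use $g(X)=\E_\Pi\varphi(\Pi X)$. Now $N\le Cn^{2/5}$, and Lemma~\ref{L-VAR} gives $\Var[g]\le C_LN_0^{-1/3}+o(1)$. For large $N_0$, Chebyshev's inequality yields $\PP(g<\E\varphi/2)\le\eta$, and the block law is balanced. Thus (C) holds in both cases.

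Apply Theorem~\ref{T-REA} to the rows $-n<i\le n/2$. The rows $n/2<i\le n$ of $Y$ are plain and can be taken independent of this coupling. Append them to $X'$, and append them to $X$ after undoing the permutation. Finally, discard the rows $i\le0$. Then $X$ is a plain $(n\times k)$-array, which we take as the array of service times, and $T_*\le T(X')$.

With probability tending to $1$, the conclusion of Lemma~\ref{L-TRA} holds, and $X'$ agrees with $Y$ outside the region $i\le n/2$, $j>K$. A path between the corners of $X'$ that avoids this region has weight at most
$$
n/\zeta+k/(1-\zeta)-S\sigma=\mu-S\sigma .
$$

Any other path leaves column $K$ in a row $i\le n/2$. Consider the path in $Y$ that follows it through column $K$ and then stays in row $i$. Its score is negative, so by (\ref{e-lin}) its weight is at most $i+k+\frac32\sqrt{nk}$. Its last $\ell$ sites have weight $\ell+o_P(\sqrt{nk})$ by Lemma~\ref{L-F}. On the other hand, the original path has $n-i+\ell$ sites after column $K$. Their weight is at most $n-i+\ell+o_P(\sqrt{nk})$, by Theorem~\ref{T-REA} for the rows up to $n/2$ and by Lemma~\ref{L-F} for the other rows. These estimates are uniform over the paths. The original path thus has weight at most
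$$
n+k+\tfrac32\sqrt{nk}+o_P(\sqrt{nk})=\mu-\tfrac12\sqrt{nk}+o_P(\sqrt{nk}).
$$

Since $S\sigma\le\sqrt{nk}/4$, we obtain $\PP(T_*\le\mu-S\sigma)\to1$. By (\ref{e-TW}), $T=\mu+O_P(S^{1/3}\sigma)$. Hence $T-T_*\ge S\sigma/2$ with probability tending to $1$.

\emph{Case 2: $n\to\infty$ and $k>n^4$.} By (\ref{e-TW}) and (\ref{e-big}), we have $T-T_*=2\sqrt{nk}+o_P(\sqrt{nk})$.

\emph{Case 3: one of $n,k$ is fixed.} Let $n$ be fixed and $k\to\infty$. The centred partial sums of the rows, divided by $\sqrt k$, converge to independent Brownian motions on $[0,1]$. With probability bounded below, they are uniformly within $1/(8n)$ of the function $\min(2x,1)$ for row $1$, of $(2x-1)_+$ for row $n$, and of zero for the other rows. On this event $T\ge k+(7/4-o(1))\sqrt k$, while the reverse order has completion time at most $k+(5/4+o(1))\sqrt k$.

If $k$ is fixed and $n\to\infty$, the same argument applies to the partial sums of the columns. If both are fixed, reversal gives a strict gain whenever $\tau_{11}$ and $\tau_{nk}$ are large and the other entries are small. This proves the left inequality.

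Finally, $T$ and $T_*$ are Lipschitz functions of the service times with constant $\sqrt{n+k}$. The Poincar\'e inequality gives $\Var[T-T_*]\le16(n+k)$, whereas $\Delta^2\ge c\,a^{1/3}b$. The last assertion follows from Chebyshev's inequality.
\end{proof}

\section{Extension to General Service Times}\label{S-GEN}

We return to a general distribution as in Section~\ref{S-PRE}. Two further known results are needed. Martin's shape asymptotics \cite{Ma}, together with superadditivity, give
\begin{equation}\label{e-Ma}
\E T\le k+(2+o(1))\sqrt{Dnk}\qquad\text{as }k/n\to\infty .
\end{equation}
Next, for fixed $l$ and $r\to\infty$, the variable $(T_{l,r}-r)/\sqrt{Dr}$ converges in distribution \cite{GW}. The limit is the largest eigenvalue of an $(l\times l)$-matrix from the Gaussian unitary ensemble \cite{Ba}, and its mean is asymptotic to $2\sqrt l$ as $l\to\infty$.

\begin{theorem}\label{T-THR}
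Let the service times be i.i.d.\ and nonnegative, with mean $1$, variance $D>0$, and a finite exponential moment. Suppose that $n\to\infty$ and $k/n\to\infty$. Then, in probability,
$$
\frac{T-\Lambda}{\sqrt{Dnk}}\to2,\qquad
\frac{T_*-\Lambda}{\sqrt{Dnk}}\to
\begin{cases}
2,&\text{if }k\log k/n^2\to0,\\
0,&\text{if }k\log k/n^2\to\infty .
\end{cases}
$$
\end{theorem}

\begin{proof}
By (\ref{e-big}), we may replace $\Lambda$ by $k$.

\emph{A fixed order and the first case.} For a plain $(l\times r)$-array $X$ we have $|T(X)-r|\le l+l\,\omega(X)$. By Doob's inequality, $\E\exp(|T_{l,r}-r|/\sqrt r)$ is thus bounded for fixed $l$ and large $r$. In particular, given $\epsilon\in(0,1/2)$, we can fix $l$ such that $\E T_{l,r}\ge r+(2-\epsilon)\sqrt{Dlr}$ for all large $r$.

Put $Q=\lfloor\epsilon n/l\rfloor$, $J=\lfloor(1-\epsilon)n/l\rfloor$ and $r=\lfloor k/J\rfloor$. Cut the array into $(l\times r)$-rectangles. For $q=0,\ldots,Q-1$, consider the chain of rectangles in positions $(q+j,j)$, $j=1,\ldots,J$. The optimal paths of the rectangles in one chain can be joined into a single path, and the entries are nonnegative. Hence $T\ge\underline T$, where $\underline T$ is the sum of the completion times of all $QJ$ rectangles divided by $Q$.

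Eventually $\E\underline T\ge k+(2-3\epsilon)\sqrt{Dnk}$. The rectangles are disjoint, and $QJ\ge c_\epsilon n^2$, so Bernstein's inequality gives
$$
\PP\big(|\underline T-\E\underline T|>\epsilon\sqrt{Dnk}\big)\le2e^{-c_\epsilon n^2}.
$$
By (\ref{e-Ma}), the nonnegative variable $T-\underline T$ eventually has mean at most $4\epsilon\sqrt{Dnk}$. As $\epsilon$ is arbitrary, the limit for $T$ follows. Furthermore,
$$
\PP\big(T_*<k+(2-4\epsilon)\sqrt{Dnk}\big)\le2\,k!\,e^{-c_\epsilon n^2},
$$
which tends to zero if $k\log k/n^2\to0$.

\emph{The second case.} By (\ref{e-big}), we may assume that $k\le n^4$. Fix an integer $W\ge2$, and now put $J=\lceil n/W\rceil$, $r=\lceil Wk/n\rceil$ and $\nu=\sqrt{k/n}$. For a $(W\times r)$-array with column averages $\bar x_j$, let $\varphi$ be the indicator of the event
$$
\Big|\sum_{l\le j}(x_{al}-\bar x_l)\Big|\le\nu/W\qquad\text{for all }a\text{ and }j .
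$$

Take the columns of $X$ from one infinite plain sequence, and condition on it. After subtraction of their averages, the columns of $\Pi X$ are independent and centred. By the strong law of large numbers, the averages of their conditional covariance matrices and third absolute moments converge almost surely to nonrandom limits. The functional central limit theorem therefore applies to their partial sums divided by $\sqrt r$. Since $\nu/(W\sqrt r)\to W^{-3/2}$, there is $\kappa=\kappa(W)>0$ such that $g(X)=\E_\Pi\varphi(\Pi X)$ satisfies $\PP(g<\kappa)\to0$. For any fixed $\eta$, Lemma~\ref{L-BAL} thus provides a balanced block law. Its density is $h_0$ itself, because $\varphi$ is invariant under common rotations.

If $\varphi(X)=1$, then $F(X)\le2\nu+V$, where
$$
V=2\max_j\Big|\sum_{l\le j}(\bar x_l-1)\Big|+W\max_j\bar x_j .
$$
The variable $V$ is invariant under all $\Pi$. The sum $\sum_{l\le r}(\bar x_l-1)$ has variance $Dr/W\sim D\nu^2$, and $\log r=o(\nu)$. Hence, by Doob's inequality, eventually $\E e^{V/\nu}\le C$ with $C$ independent of $W$. The same inequality, applied to each row, gives $\E e^{2F(X)/\nu}\le C_W$. By Lemma~\ref{L-BAL},
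$$
\E\big[h_0e^{F(X)/\nu}\big]\le e^2\,\E e^{V/\nu}+\E\big[\psi e^{F(X)/\nu}\big]\le C+(2\eta C_W)^{1/2}.
$$
We fix $\eta$ so small that the last term is at most $1$.

Divide $JW$ rows into $J$ bands of $W$ rows. Tile each band by consecutive $(W\times r)$-rectangles with an independent uniform horizontal shift, and fill them according to this block law. Let $Y$ consist of the columns $1,\ldots,k$. A path in $Y$ meets at most $k/r+2J\le3J$ rectangles, and from each rectangle it can pass to at most three others. Given the shifts, there are thus at most $C^J$ possible sequences of rectangles. It follows that $\E e^{F(Y)/\nu}\le C^J$, and so
$$
\PP\big(F(Y)\le C\sqrt{nk}/W\big)\to1,
$$
where $C$ does not depend on $W$.

Conditions (A)--(C) hold, since $r=O(k^{3/4})$ and the law is balanced. Also $J/r\le n^2/k=o(\log k)$. Theorem~\ref{T-REA} gives
$$
T_*\le n+k+F(Y)+o_P(\sqrt{nk}).
$$
Since $W$ is arbitrary and $T_*\ge\Lambda$, the proof is complete.
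\end{proof}

\section{Discussion and Examples}\label{S-DEX}

Table~\ref{B-REG} lists the three regimes of Theorem~\ref{T-MAIN}. In the first two, the gain is of the order of the fluctuation scale in (\ref{e-TW}) multiplied by $(\log k!)^{1/3}$. This is what the cubic lower tail of the Tracy--Widom law would suggest if the $k!$ orders had independent completion times.

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||c|c|c||}
\hline\hline
Range & Fluctuations of $T$ & Order of $\E[T-T_*]$\\
\hline
$k\le n$ & $n^{1/2}k^{-1/6}$ & $n^{1/2}k^{1/6}(\log k)^{1/3}$\\
$k\ge n$, $\;k\log k\le n^2$ & $n^{-1/6}k^{1/2}$ & $n^{-1/6}k^{5/6}(\log k)^{1/3}$\\
$k\log k\ge n^2$ & $n^{-1/6}k^{1/2}$ & $n^{1/2}k^{1/2}$\\
\hline\hline
\end{tabular}
\caption{The gain from sequencing for exponential service times.}\label{B-REG}
\end{center}
\end{table}

As a first example, take $k=n$ with exponential service. The lower bound in (\ref{e-Kr}) is asymptotic to $n$, and a random order needs time $4n+O_P(n^{1/3})$. The best order saves an amount of order $n^{2/3}(\log n)^{1/3}$. It lies far outside the usual fluctuations, but its completion time is still asymptotically four times the lower bound.

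As a second example, let the service times be uniform on $\{1,\ldots,99\}$, as in \cite{Ta}. Theorem~\ref{T-THR} applies after a change of time unit. Taillard's lower bound exceeds $\Lambda$ by at most the largest total service time of a customer, and hence by at most $99n$. If $k/n\to\infty$ and $k\log k/n^2\to0$, the optimum therefore exceeds that bound by an amount of order $\sqrt{nk}$, with probability tending to $1$. Thus a large ratio $k/n$ alone does not make the bound exact. This conclusion requires $n\to\infty$ and does not concern a fixed number of nodes.

Several questions remain open. We have not determined the constant in Theorem~\ref{T-MAIN}, nor the behaviour of $(T_*-\Lambda)/\sqrt{Dnk}$ when $k\log k/n^2$ has a finite positive limit. The order of the gain below the threshold is proved only for exponential service. It would also be of interest to find the threshold for other acyclic fork-join networks in terms of their topology.

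\begin{thebibliography}{99}

\bibitem{AS} J.~A. Alejandro-Soto, C.~Segura, J.~A. Trejo-Sanchez, Bounds for the permutation flowshop scheduling problem: new framework and theoretical insights, arXiv:2509.23512.

\bibitem{Ba} Yu.~Baryshnikov, GUEs and queues, \emph{Probab. Theory Related Fields} \textbf{119} (2001), 256--274.

\bibitem{BSS} R.~Basu, V.~Sidoravicius, A.~Sly, Last passage percolation with a defect line and the solution of the slow bond problem, arXiv:1408.3464.

\bibitem{BL} S.~Bobkov, M.~Ledoux, Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution, \emph{Probab. Theory Related Fields} \textbf{107} (1997), 383--400.

\bibitem{EJS} E.~Emrah, C.~Janjigian, T.~Sepp\"al\"ainen, Right-tail moderate deviations in the exponential last-passage percolation, arXiv:2004.04285.

\bibitem{GH} S.~Ganguly, M.~Hegde, Optimal tail exponents in general last passage percolation via bootstrapping \& geodesic geometry, \emph{Probab. Theory Related Fields} \textbf{186} (2023), 221--284.

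\bibitem{GW} P.~W. Glynn, W.~Whitt, Departures from many queues in series, \emph{Ann. Appl. Probab.} \textbf{1} (1991), 546--572.

\bibitem{Jo} K.~Johansson, Shape fluctuations and random matrices, \emph{Comm. Math. Phys.} \textbf{209} (2000), 437--476.

\bibitem{Kr} N.~K. Krivulin, Algebraic modelling and performance evaluation of acyclic fork-join queueing networks, in \emph{Advances in Stochastic Simulation Methods}, Birkh\"auser, Boston, 2000, 63--81; arXiv:1212.4648.

\bibitem{LR} M.~Ledoux, B.~Rider, Small deviations for beta ensembles, \emph{Electron. J. Probab.} \textbf{15} (2010), 1319--1343.

\bibitem{Ma} J.~B. Martin, Limiting shape for directed percolation models, \emph{Ann. Probab.} \textbf{32} (2004), 2908--2937.

\bibitem{PT} S.~Popov, A.~Teixeira, Soft local times and decoupling of random interlacements, \emph{J. Eur. Math. Soc.} \textbf{17} (2015), 2545--2593.

\bibitem{RRV} J.~A. Ram\'{\i}rez, B.~Rider, B.~Vir\'ag, Beta ensembles, stochastic Airy spectrum, and a diffusion, \emph{J. Amer. Math. Soc.} \textbf{24} (2011), 919--944.

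\bibitem{RB} A.~Ramudhin, J.~J. Bartholdi, J.~M. Calvin, J.~H. Vande Vate, G.~Weiss, A probabilistic analysis of two-machine flowshops, \emph{Oper. Res.} \textbf{44} (1996), 899--908.

\bibitem{Se} S.~V. Sevast'janov, On some geometric methods in scheduling theory: a survey, \emph{Discrete Appl. Math.} \textbf{55} (1994), 59--82.

\bibitem{SK} T.~Shinzato, K.~Kobayashi, I.~Kaku, Universality of makespan in flowshop scheduling problem, arXiv:1607.07303.

\bibitem{Ta} E.~Taillard, Benchmarks for basic scheduling problems, \emph{European J. Oper. Res.} \textbf{64} (1993), 278--285.

\end{thebibliography}

\end{document}
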